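\documentclass[11pt]{article}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cyl}[1]{[\![#1]\!]}
\newcommand{\ml}{Martin-L\"of }

\title{Learning probability distributions in the limit\\ with vanishing probability of success}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Barmpalias and Stephan showed that an oracle can identify all computable continuous measures in the limit from random data if and only if it is high. We determine how far the probability of success may fall before highness ceases to be necessary. If an $A$-computable learner succeeds on the continuous measures of index at most $n$ with probability at least $p(n)$, then either $A$ is high or $p(n)=O\big(\sum_{m\geq n}2^{-K^A(m)}\big)$, which is the rate of convergence of Chaitin's $\Omega$ relative to $A$. This bound is attained by every oracle of PA degree. We also show that the oracles which learn every computable continuous measure with some positive probability are exactly those that are high or compute a diagonally noncomputable function. Finally, in an optimal numbering, almost every oracle attains a given computable nonincreasing $p$ if $\sum_n p(n)$ converges, and almost no oracle does if it diverges.
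\end{abstract}

\section{Introduction}\label{sec:intro}
This article is about the following question, which we first state informally:
\begin{equation}\label{eq:problem}
\parbox{12.5cm}{A learner reads a random sample from an unknown computable distribution and must eventually settle on a program that explains the sample. How much computational power does it need in order to succeed with a prescribed probability?}
\end{equation}
The model goes back to Vit\'anyi and Chater \cite{VC}, who adapted identification in the limit, due to Gold \cite{Gold}, to random data. The sample is an infinite binary sequence, or \emph{real}. An explanation is an index of a computable probability measure on $2^\omega$ for which the sample is \ml random. We call $e$ \emph{valid} if it is an index of a computable measure, and we then denote that measure by $\mu_e$. A measure is \emph{continuous} if it has no atoms. A \emph{learner} is a function $\LL:2^{<\omega}\to\Nat$.

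\begin{defi}[Success and rates]
A learner $\LL$ \emph{EX-succeeds}, or simply \emph{succeeds}, on $X$ if $\LL(X\restr_n)$ converges to a valid $e$ such that $X$ is $\mu_e$-random. We write $S(\LL)$ for the set of such $X$. A \emph{rate} is a nonincreasing function $p:\Nat\to(0,1)$, not necessarily computable. We say that $\LL$ \emph{achieves} $p$ if $\mu_e(S(\LL))\geq p(e)$ for every index $e$ of a continuous measure.\footnote{On a point mass, positive probability means certainty. Section \ref{sec:concl} shows that if atoms are allowed then the answer to \eqref{eq:problem} is the same for all rates.}
\end{defi}

Earlier work on \eqref{eq:problem} concerns probabilities that are bounded away from zero. Bienvenu, Monin and Shen \cite{BMS} and Bienvenu, Figueira, Monin and Shen \cite{BFMS} proved that no computable learner succeeds on all computable measures with a fixed positive probability. Barmpalias and Stephan \cite[Theorem 1.2]{BS} proved that $A$ computes a learner which succeeds on all random reals of all computable (continuous) measures if and only if $A$ is \emph{high}, that is, $A'\geq_T\emptyset''$. This parallels the theorem of Adleman and Blum \cite{AB} on learning computable functions. They also state that any constant rate requires highness \cite[Theorem 4.2]{BS}.\footnote{The argument in \cite{BS} uses that the learner converges to an invalid index with Lebesgue probability zero. This need not hold when success is only promised with probability less than $1$. The statement follows from Theorem \ref{thm:main}, whose proof does not depend on it.} Barmpalias, Fang and Stephan \cite{BFS} later derived the characterization from a general transfer between reals and measures, and extended it to Bernoulli measures.

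Our main result extends the necessity of highness to rates that tend to zero, and finds the exact point where it stops. Let $K^A$ be prefix-free complexity relative to $A$, and put
\[
t^A(n)=\sum_{m\geq n}2^{-K^A(m)}.
\]
Up to a constant factor, this is the error of the usual stage-$n$ approximation to the halting probability $\Omega^A$. It tends to zero, but more slowly than any computable rate with limit zero.

\begin{thm}\label{thm:main}
Let $A$ be an oracle and let $p$ be a rate.
\begin{enumerate}[\hspace{0.5cm}(i)]
\item If $A$ computes a learner that achieves $p$, and $\limsup_n p(n)/t^A(n)=\infty$, then $A$ is high.
\item If $\limsup_n p(n)/t^A(n)<\infty$ and $A$ has PA degree, then $A$ computes a learner that achieves $p$.
\end{enumerate}
\end{thm}

The harder direction of the theorem of Barmpalias and Stephan follows from the case of constant $p$ in (i). Together, the two clauses identify all the rates for which their characterization remains true.

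\begin{coro}\label{coro:rates}
The following are equivalent for a rate $p$:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item the oracles that compute a learner achieving $p$ are exactly the high ones;
\item $p=O(t^A)$ holds only for high $A$.
\end{enumerate}
These conditions hold for $t^{\emptyset'}$, which tends to zero. They fail for every computable rate that tends to zero, and each such rate is achieved with a low oracle.
\end{coro}

The weakest probabilistic requirement is that the chance of success be positive for each measure, with no prescribed rate. Here a different class of oracles appears, and it does not change if the criterion of success is relaxed considerably. Following \cite{BFMS}, say that $\LL$ \emph{BD-succeeds} on $X$ if for some $c$ all but finitely many of its guesses along $X$ are valid indices of measures for which $X$ has randomness deficiency at most $c$. Explanatory and behaviorally correct success both imply BD-success. Recall that a total function $g$ is \emph{diagonally noncomputable} (DNC) if $g(x)\neq\varphi_x(x)$ whenever $\varphi_x(x)$ is defined.

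\begin{thm}\label{thm:pos}
The following are equivalent for an oracle $A$:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $A$ is high or computes a DNC function;
\item $A$ computes a learner $\LL$ with $\mu(S(\LL))>0$ for every computable continuous $\mu$;
\item $A$ computes a learner which BD-succeeds on at least one real in the support of each computable continuous measure.
\end{enumerate}
\end{thm}

Almost every oracle computes a DNC function, so one may ask which rates a typical oracle achieves. Our last result answers this for computable rates. It also shows that PA cannot be weakened to DNC in Theorem \ref{thm:main}(ii). The results above hold in every acceptable numbering of programs. For the next one we need the numbering to be \emph{optimal} in the sense of Schnorr \cite{Schnorr}. The property we use is that for each uniformly partial computable sequence $(\psi_j)$ there is a $C$ such that every $\psi_j$ has an index at most $C(j+1)$.

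\begin{thm}\label{thm:random}
Suppose that the numbering is optimal, and let $p$ be a computable rate with rational values. If $\sum_n p(n)<\infty$, then every \ml random oracle computes a learner that achieves $p$. If $\sum_n p(n)=\infty$, then the oracles that compute such a learner form a null set.
\end{thm}

The learners for all three theorems are built in Section \ref{sec:easy}. We prove Theorem \ref{thm:main}(i) and Corollary \ref{coro:rates} in Section \ref{sec:hard}, and the remaining negative statements in Section \ref{sec:neg}.

\section{Background facts and the constructions of learners}\label{sec:easy}
We write $\cyl{\sigma}$ for the set of reals extending the string $\sigma$, and $\cyl{Q}$ for the union of these sets over $\sigma\in Q$. The set of strings of length $n$ is $2^n$. The uniform measure is $\lambda$, and $\lambda_\sigma$ is $\lambda$ conditioned on $\cyl{\sigma}$. The real $Z\oplus R$ has $Z$ in positions $0,2,4,\dots$ and $R$ in the others, and we use the same notation for two strings of equal length.

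\subsection{Indices, randomness and tails}
An index of $\mu$ is a program which, given $\sigma$ and $k$, returns a rational within $2^{-k}$ of $\mu(\sigma)$. We fix computable nonnegative rationals $\mu_{e,s}(\sigma)$, nondecreasing in $s$, which converge to $\mu_e(\sigma)$ when $e$ is valid and satisfy
\begin{equation}\label{eq:levels}
\sum_{\sigma\in 2^n}\mu_{e,s}(\sigma)\leq 1\qquad\text{for all } e,s,n.
\end{equation}
To obtain them, enumerate the lower bounds provided by program $e$ and ignore any update that would violate \eqref{eq:levels}. Let $\overline{\mu}_{e,s}(\sigma)=1-\sum_{\tau}\mu_{e,s}(\tau)$, where $\tau$ ranges over the other strings of length $|\sigma|$. For valid $e$, these numbers converge to $\mu_e(\sigma)$ from above.

For valid $e$, the \emph{randomness deficiency} of $X$ is\footnote{In \cite{BFMS} deficiency is measured by a universal uniform test, which bounds $d_e$ from above up to an additive constant. So BD-success in their sense implies BD-success in ours, and Theorem \ref{thm:pos} holds for both versions.}
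\[
d_e(X)=\sup_m\big(-\log\mu_e(X\restr_m)-K(X\restr_m)\big).
\]
By the Levin--Schnorr theorem, $X$ is $\mu_e$-random if and only if $d_e(X)<\infty$. By Kraft's inequality, $\mu_e\{X: d_e(X)>c\}\leq 2^{-c}$. We also use the following standard fact:
\begin{equation}\label{eq:ratio}
\parbox{12.5cm}{if $\mu,\nu$ are computable measures and $X$ is $\mu$-random, then the sequence $\nu(X\restr_m)/\mu(X\restr_m)$ is bounded.}
\end{equation}
Indeed, the sets on which the ratio exceeds $2^k$ at some $m$ form a \ml $\mu$-test. See \cite{DH} for this material and for the facts about Turing degrees that we use without a separate reference.

The tails $t^A$ have the following properties (compare \cite[Section 2.1]{Bauwens}).
\begin{enumerate}[\hspace{0.5cm}(T1)]
\item If $(a_m)$ is nonnegative, $A$-computable and summable, then $\sum_{m\geq n}a_m=O(t^A(n))$.
\item If $g$ is computable and strictly increasing, then $t^A(n)=O(t^A(g(n)))$.
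\item There is a summable $A$-computable sequence $(a_m)$ of nonnegative rationals such that $\sum_{m\geq n}a_m\geq t^A(n)$ for all $n$. Moreover $2^{-n}=o(t^A(n))$.
\end{enumerate}
Here (T1) follows from the coding theorem, which gives $a_m=O(2^{-K^A(m)})$, and (T2) follows from $K^A(g(m))\leq K^A(m)+O(1)$. For (T3), let $a_m$ be the sum of $2^{-|x|}$ over the halting programs $x$ of the universal prefix-free machine with oracle $A$ for which the maximum of the length, the running time and the output is $m$. The last assertion holds because $K^A(n)\leq 2\log n+O(1)$.

\subsection{Learning from an upper bound}
A computable function can be identified in the limit from an upper bound on one of its indices, by running in parallel all the programs below the bound that are consistent with the data (Freivalds and Wiehagen \cite{FW}). We need a version for measures. The additional difficulty is that the surviving programs may define different measures, so we have to splice them in a way that preserves the randomness of the sample.\footnote{That the splicing below preserves randomness can also be deduced from the criterion of Vovk \cite{Vovk}. We give a direct argument.}

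\begin{lem}[Amalgamation]\label{lem:amalg}
There is a computable function $\MM(N,\sigma)$ such that the learner $\MM(N,\cdot)$ succeeds on $X$ whenever $d_e(X)\leq N$ for some valid $e\leq N$.
\end{lem}
\begin{proof}
We first pass to positive rational conditional probabilities. For valid $i$, the measure $\mu'=(\mu_i+\lambda)/2$ is positive on all strings. So for each $\sigma$ we can find positive rationals $\pi_i(0\mid\sigma)$ and $\pi_i(1\mid\sigma)$ with sum $1$ such that
\[
\pi_i(x\mid\sigma)>(1-2^{-|\sigma|-2})\,\mu'(\sigma x)/\mu'(\sigma)\qquad\text{for }x=0,1.
\]
Multiplying along strings gives a measure $\pi_i\geq\mu'/2\geq\mu_i/4$. We run the same search for invalid $i$. It may then diverge, but any pair that it returns consists of positive rationals with sum $1$. Thus the $\pi_i$ are uniformly partial computable, and each total $\pi_i$ is a computable measure.

Given a finite set $F$ and a length $\ell$, let $i(\ell)$ be the first $i\in F$ for which a fixed parallel search finds $\pi_i(\cdot\mid\sigma)$ defined for all $\sigma$ of length at most $\ell$. Set $\pi_F(x\mid\sigma)=\pi_{i(|\sigma|)}(x\mid\sigma)$. A program for $\pi_F$ can be computed from $F$. If $\pi_i$ is total for some $i\in F$, then $\pi_F$ is a computable measure.

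On input $X$, the learner $\MM(N,\cdot)$ begins with $F=\{0,\dots,N\}$. It deletes $i$ on discovering an $m$ such that $\pi_i(X\restr_m)$ is defined and less than $2^{-K(X\restr_m)-N-2}$. On $X\restr_n$ it carries out $n$ steps of this search for each $m\leq n$, and outputs the program for the current $\pi_F$. The set $F$ reaches a final value, so the guesses converge.

Let $e$ be as in the statement and let $F$ be the final set. Then $e\in F$, so $\pi_F$ is a computable measure. We have $\pi_F(X\restr_m)/\pi_e(X\restr_m)=\prod_{i\in F}r_i(m)$, where
\[
r_i(m)=\prod_{\ell<m,\ i(\ell)=i}\frac{\pi_i(X(\ell)\mid X\restr_\ell)}{\pi_e(X(\ell)\mid X\restr_\ell)}.
\]
Since $X$ is $\pi_e$-random, by the Levin--Schnorr theorem it suffices to bound each $r_i$ away from zero. If $\pi_i$ is not total, then $i(\ell)=i$ for only finitely many $\ell$, and $r_i$ takes finitely many values, all positive. If $\pi_i$ is total, then $X$ is $\pi_i$-random because $i$ was never deleted. Let $\nu$ be the computable measure which uses the conditional probabilities of $\pi_e$ at the lengths $\ell$ with $i(\ell)=i$, and those of $\pi_i$ at all other lengths. Then $1/r_i(m)=\nu(X\restr_m)/\pi_i(X\restr_m)$, which is bounded by \eqref{eq:ratio}.
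\end{proof}

All our learners use the sample itself to bet on the bound $N$. The oracle serves to ensure that the bet is large with the required probability, and is almost surely raised only finitely often.

\begin{lem}[From open sets to learners]\label{lem:open}
Let $(U_n)$ be uniformly $\Sigma^0_1(A)$ classes such that $\sum_n\mu(U_n)<\infty$ for every computable measure $\mu$.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item There is a learner $\LL\leq_T A$ such that $\mu_e(S(\LL))\geq\mu_e\big(\bigcup_{n\geq N}U_n\big)-2^{-N}$ for all valid $e$ and all $N\geq e$.
\item If $p$ is a rate and $\mu_e\big(\bigcup_{n\geq e}U_n\big)\geq p(e)+2^{-e}$ for all sufficiently large indices $e$ of continuous measures, then $A$ computes a learner that achieves $p$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $n(\sigma)$ be the largest $n\leq|\sigma|$ such that a prefix of $\sigma$ is enumerated into $U_n$ within $|\sigma|$ steps, or $0$ if there is none. Put $\LL(\sigma)=\MM(n(\sigma),\sigma)$. By the Borel--Cantelli lemma, $\mu_e$-almost every $X$ lies in only finitely many $U_n$. If such an $X$ lies in $\bigcup_{n\geq N}U_n$, then $n(X\restr_m)$ converges to a number which is at least $N$. If also $d_e(X)\leq N$, then $\LL$ succeeds on $X$ by Lemma \ref{lem:amalg}. The last condition fails with probability at most $2^{-N}$, which proves (a).

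For (b), choose $N_0$ above the exceptional indices with $1-2^{-N_0}\geq p(0)$, and replace $U_{N_0}$ by $2^\omega$. Then apply (a) with $N=\max\{e,N_0\}$.
\end{proof}

\subsection{Proof of the second clause of Theorem \ref{thm:main}}
Let $A$ have PA degree and let $p=O(t^A)$. Multiplying the sequence in (T3) by a large integer and truncating its terms at $1$, we get $A$-computable rationals $w_n\in[0,1]$ such that $T_e=\sum_{n\geq e}w_n$ satisfies
\begin{equation}\label{eq:T}
2p(e)+2^{2-e}\leq T_e\leq 1\qquad\text{for all sufficiently large }e.
\end{equation}
We want $U_n$ to behave like a fresh event of probability $w_n$, simultaneously for all continuous $\mu_e$ with $e\leq n$.

First, $A$ computes a uniform sequence of measures $(\nu_e)$ with $\nu_e=\mu_e$ for valid $e$. To see this, let each real code a measure by giving binary expansions of its conditional probabilities. The codes of the measures $\nu$ with $\nu(\sigma)\geq\mu_{e,s}(\sigma)$ for all $\sigma,s$ form a $\Pi^0_1$ class, uniformly in $e$. For valid $e$ this class consists of the codes of $\mu_e$. Uniformly in an index of a $\Pi^0_1$ class, a PA oracle computes a real which belongs to the class whenever the class is nonempty. We let $\nu_e$ be the measure coded by this real.

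Let $\nu=\sum_e2^{-e-1}\nu_e$, and choose $A$-computable rationals $r(\tau)$ with $\nu(\tau)\leq r(\tau)\leq\nu(\tau)+2^{-|\tau|}$. Put $\delta_n=4^{-n}/(8(n+1))$, and let $P_n$ be the set of minimal strings $\tau$ with $r(\tau)\leq2^{-n-1}\delta_n$. These sets are prefix-free and uniformly $A$-computable, and they have the following properties:
\begin{itemize}
\item if $m<n$, then each member of $P_n$ has a prefix in $P_m$;
\item if $e\leq n$ and $\tau\in P_n$, then $\nu_e(\tau)\leq\delta_n$;
\item every real outside $\cyl{P_n}$ is one of the countably many atoms of $\nu$, so $\mu(\cyl{P_n})=1$ for every continuous $\mu$.
\end{itemize}
By recursion on $n$ we define uniformly $A$-computable sets $Q_n\subseteq P_n$, and we put $U_n=\cyl{Q_n}$. For $e\leq n$ let $D_{e,n}$ be the complement of $\bigcup_{e\leq m<n}U_m$. For $\tau\in P_n$, the set $\cyl{\tau}$ is contained in $D_{e,n}$ or disjoint from it, and $A$ can decide which. We shall ensure that for all $e\leq n$
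\begin{equation}\label{eq:balance}
\big|\nu_e(U_n\cap D)-w_n\,\nu_e(\cyl{P_n}\cap D)\big|\leq 2^{-n}\qquad\text{for }D=2^\omega\text{ and for }D=D_{e,n}.
\end{equation}
We use the standard greedy method for balancing vectors (see \cite{AS}). To each $\tau\in P_n$ attach a vector $v_\tau$ with one coordinate for each of the $2(n+1)$ requirements in \eqref{eq:balance}. The coordinate for $(e,D)$ is a nonnegative rational which approximates $\nu_e(\cyl{\tau}\cap D)$ from below, with error at most $\delta_n4^{-|\tau|-1}$. In each coordinate the entries are at most $\delta_n$ and have sum at most $1$, and the errors have sum at most $\delta_n$. In particular $\sum_\tau\|v_\tau\|^2\leq2(n+1)\delta_n=4^{-n-1}$ in the Euclidean norm.

Go through $P_n$ in length-lexicographic order and choose bits $x_\tau$ as follows. Let $y$ be the sum of $(x_\eta-w_n)v_\eta$ over the earlier $\eta\in P_n$. Set $x_\tau=1$ if $\langle y,v_\tau\rangle\leq0$, and $x_\tau=0$ otherwise. In both cases $(x_\tau-w_n)\langle y,v_\tau\rangle\leq 0$, so
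\[
\|y+(x_\tau-w_n)v_\tau\|^2\leq\|y\|^2+\|v_\tau\|^2.
\]
Hence the absolutely convergent sum $\sum_\tau(x_\tau-w_n)v_\tau$ has norm at most $2^{-n-1}$. With $Q_n=\{\tau\in P_n:x_\tau=1\}$, the left side of \eqref{eq:balance} is at most $2^{-n-1}+\delta_n\leq2^{-n}$, as required.

It remains to check the hypotheses of Lemma \ref{lem:open}(b). For valid $e$ and $n\geq e$, \eqref{eq:balance} gives $\mu_e(U_n)\leq w_n+2^{-n}$, so $\sum_n\mu_e(U_n)<\infty$. Now let $\mu_e$ be continuous and put $u=\mu_e(\bigcup_{n\geq e}U_n)$. Since $\mu_e(\cyl{P_n}\cap D_{e,n})\geq1-u$, we have
\[
u=\sum_{n\geq e}\mu_e(U_n\cap D_{e,n})\geq T_e(1-u)-2^{1-e}.
\]
For large $e$, \eqref{eq:T} then yields $2u\geq(1+T_e)u\geq T_e-2^{1-e}\geq2p(e)+2^{1-e}$. So $u\geq p(e)+2^{-e}$, which completes the proof.

\subsection{The learner for Theorem \ref{thm:pos}}
We prove that (a) implies (b). For high $A$ we use the learner of \cite{BS}. Validity is a $\Pi^0_2$ property, so $A$ decides it in the limit. The learner outputs the first component of the least pair $\langle e,c\rangle$ such that $e$ currently appears valid and no witness to $d_e(X)>c$ has been found. It succeeds on every real which is random for a computable measure.

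Now suppose that $A$ computes a DNC function $g$. From an index of a c.e.\ set $W$ and a bound $b\geq|W|$, the oracle can compute a number outside $W$ (compare \cite{Jockusch,KMS}). Indeed, identify $\Nat$ with $\Nat^b$, choose $x_j$ such that $\varphi_{x_j}(x_j)$ is the $j$th coordinate of the $j$th element enumerated into $W$, and output $(g(x_1),\dots,g(x_b))$.

For each $e$ we enumerate a finite or infinite sequence of pairwise incomparable strings $\sigma_{e,0},\sigma_{e,1},\dots$. Let $\tau_0$ be the empty string. Given $\tau_k$, search for two incomparable extensions of it on which some $\mu_{e,s}$ is positive, and call them $\sigma_{e,k}$ and $\tau_{k+1}$. At that moment also choose $N_{e,k}\geq e$ with $2^{-N_{e,k}}<\mu_{e,s}(\sigma_{e,k})$. If $e$ is an index of a continuous measure, all these searches terminate.

For each $i\leq e$, enumerate the numbers $k$ such that $\sigma_{e,k}$ is defined and $\mu_{i,s}(\sigma_{e,k})>2^{-e}$ for some $s$, stopping after $2^e$ numbers. For valid $i$ there are fewer than $2^e$ such $k$, so none is omitted. At most $(e+1)2^e$ numbers are enumerated in total, so $A$ computes a number $k_e$ different from all of them.

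Let $C_e=\cyl{\sigma_{e,k_e}}$ if this string is defined, and $C_e=\emptyset$ otherwise. Let $U_n$ be the union of those $C_e$ for which $N_{e,k_e}=n$. For valid $i$ and $e\geq i$ we have $\mu_i(C_e)\leq2^{-e}$, so $\sum_n\mu_i(U_n)<\infty$. If $\mu_e$ is continuous, then Lemma \ref{lem:open}(a) with $N=N_{e,k_e}$ gives $\mu_e(S(\LL))\geq\mu_e(C_e)-2^{-N}>0$.

\subsection{The learner for Theorem \ref{thm:random}}
Suppose that $\sum_e p(e)<\infty$, and put $a_e=p(e)+2^{-e}$. For all but finitely many $e$ we have $4a_e\leq1$. For these $e$ compute $k_e$ with $2a_e\leq2^{-k_e}<4a_e$. Then search for $\ell$, $s$ and a partition of $2^\ell$ into $2^{k_e}$ pieces, each of $\mu_{e,s}$-weight greater than $2^{-k_e-1}$.

If $\mu_e$ is continuous, the search terminates. To see this, take $\ell$ so large that every string in $2^\ell$ has measure less than $2^{-k_e-1}$. List these strings, and cut the list wherever the cumulative measure first reaches one of the numbers $j2^{-k_e}$ with $0<j<2^{k_e}$.

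For an oracle $B$, let $U^B_e$ be the clopen set generated by the piece whose number is given by $B\restr_{k_e}$. If no partition is found, or $4a_e>1$, let it be empty. For each computable $\mu$, the function $B\mapsto\sum_e\mu(U^B_e)$ is lower semicomputable and has $\lambda$-integral at most $4\sum_ea_e<\infty$. It is therefore finite at every \ml random $B$. For large indices $e$ of continuous measures we have $\mu_e(U^B_e)>2^{-k_e-1}\geq a_e$. So Lemma \ref{lem:open}(b) proves the first assertion of Theorem \ref{thm:random}.

\section{Proof of the first clause of Theorem \ref{thm:main}}\label{sec:hard}
The learners obtained from Lemma \ref{lem:open} rely on the sample falling into an effectively open set of small measure. We show that every learner which is not high has to do something of this kind:
\begin{equation}\label{eq:plan}
\parbox{12.5cm}{if $A$ is not high and $\LL\leq_T A$, then for some computable continuous measure almost all the successes of $\LL$ lie in a $\Sigma^0_1(A)$ class of measure less than $1$.}
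\end{equation}
The relevant open sets are defined in Section \ref{sec:sets}, and \eqref{eq:plan} is proved in Section \ref{sec:cover}. In Section \ref{sec:bound} we condition the measure on a string which has not yet been enumerated into the class at stage $n$. For a suitable such string, the probability of success is at most a constant times the measure that remains to be enumerated, and this is $O(t^A(n))$.

\subsection{Open sets associated with a learner}\label{sec:sets}
Fix a lower semicomputable function $\beta:2^{<\omega}\to(0,1]$. For a learner $\LL$ and $c\in\Nat$ define
\begin{align*}
O_c&=\{X:\ \exists n\geq c\ \exists m,s\quad \overline{\mu}_{\LL(X\restr_n),s}(X\restr_m)<2^{-c}\beta(X\restr_m)\},\\
V_c&=O_c\cup\{X:\ \exists n\quad \LL(X\restr_n)>c\},\\
E_c&=\{X:\ \exists\text{ valid }e\leq c\ \ \forall m\quad \mu_e(X\restr_m)\geq2^{-c}\beta(X\restr_m)\}.
\end{align*}
The sets $O_c$ are a variant of the sets of visibly wrong guesses in \cite{BFMS}. Both $O_c$ and $V_c$ decrease with $c$ and are $\Sigma^0_1(\LL)$ uniformly in $c$. The set $E_c$ is closed and does not depend on $\LL$.

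\begin{lem}[Location of the successes]\label{lem:sets}
Let $X\in S(\LL)$, with final guess $e$.
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $X\in V_c\cup E_c$ for every $c$.
\item If $\beta(X\restr_m)/\mu_e(X\restr_m)$ is bounded, then $X\notin\bigcap_cV_c$.
\end{enumerate}
\end{lem}
\begin{proof}
If $X\notin V_c$, then $e\leq c$. Since $e$ is guessed at some $n\geq c$, we also have $\overline{\mu}_{e,s}(X\restr_m)\geq2^{-c}\beta(X\restr_m)$ for all $m,s$. Letting $s\to\infty$ gives $X\in E_c$. For (b), take $c$ larger than all the guesses along $X$, the position of the last change of guess, and the logarithm of the bound. Then $X\notin V_c$.
\end{proof}

\subsection{The covering lemma}\label{sec:cover}
We use the failure of highness in the following familiar form.

\begin{lem}\label{lem:blocks}
If $A$ is not high and $f\leq_TA$, there is a computable sequence $(n_i)$ with $n_0\geq1$ and $n_{i+1}\geq5n_i$ such that $f(n_i)\leq n_{i+1}$ for infinitely many $i$.
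\end{lem}
\begin{proof}
We may assume that $f$ is nondecreasing. By Martin \cite{Martin}, only high oracles compute functions that dominate all computable functions. So there is a computable increasing $h$ such that $h(n)\geq5n$ for all $n$, and $f(n)\leq h(n)$ for infinitely many $n$. Let $m_0=1$ and $m_{j+1}=h(m_j)$. If $m_j\leq n<m_{j+1}$ and $f(n)\leq h(n)$, then $f(m_j)\leq h(m_{j+1})=m_{j+2}$. Hence one of the sequences $(m_{2i})$ and $(m_{2i+1})$ is as required.
\end{proof}

The next lemma is the precise form of \eqref{eq:plan}. Its proof adapts the waiting argument of Adleman and Blum \cite{AB}, which also underlies \cite{BS}. The use of measures that encode a computable real is in the spirit of \cite{BFS}.

\begin{lem}[Covering]\label{lem:cover}
Let $A$ be an oracle which is not high, and let $\LL\leq_TA$ be any learner. There are a computable real $Z$, a string $\tau$ and a $\Sigma^0_1(A)$ class $W$ with $\lambda(W)<1$, such that $\LL$ fails on $Z\oplus(\tau R)$ for $\lambda$-almost every $R\notin W$.
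\end{lem}
\begin{proof}
Use the sets of Section \ref{sec:sets} with $\beta(\sigma)=2^{-|\sigma|/2}$. Let $\theta_Z$ be the distribution of $Z\oplus R$ when $R$ has distribution $\lambda$. If $X=Z\oplus R$, then $\beta(X\restr_m)\leq\theta_Z(X\restr_m)$ for all $m$. So by \eqref{eq:ratio} and Lemma \ref{lem:sets}(b),
\begin{equation}\label{eq:fail}
\text{if $Z$ is computable and $Z\oplus R\in\textstyle\bigcap_cV_c$, then $\LL$ fails on $Z\oplus R$.}
\end{equation}

\emph{Case 1: $\theta_Z(V_c\cup E_c)<1$ for some computable $Z$ and some $c$.}
The set of $R$ with $Z\oplus R\notin E_c$ is open, so it is a countable union of cylinders. In at least one of these cylinders, say $\cyl{\tau}$, the $R$ with $Z\oplus R\notin V_c$ have positive measure. Let $W=\{R:Z\oplus(\tau R)\in V_c\}$. Then $\lambda(W)<1$, and by Lemma \ref{lem:sets}(a) the learner fails on $Z\oplus(\tau R)$ for every $R\notin W$.

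\emph{Case 2: $\theta_Y(V_c\cup E_c)=1$ for all computable $Y$ and all $c$.}
We construct a computable $Z$ with $\theta_Z(\bigcap_cV_c)=1$. By \eqref{eq:fail}, the lemma then holds with $\tau$ and $W$ empty.

Let $V_n[s]$ be an $A$-computable increasing approximation to $V_n$ by clopen sets, where $V_n[s]$ is generated by strings of length at most $s$. For $n\geq1$ and $\sigma\in2^{5n}$ consider the clopen sets
\begin{align*}
G(\sigma,s)&=\{R:\ (\sigma0^\omega)\oplus R\in V_n[s]\},\\
H(\sigma,s)&=\{R:\ \exists e\leq n\quad\mu_{e,s}(\sigma\oplus R\restr_{5n})>2^{-6n-1}\}.
\end{align*}
Both increase with $s$. The first is computable from $A$, while the second is computable with no oracle.

If $(\sigma0^\omega)\oplus R\in E_n$, then $\mu_e(\sigma\oplus R\restr_{5n})\geq2^{-6n}$ for some valid $e\leq n$, so $R\in H(\sigma,s)$ for large $s$. By the case hypothesis, the measure of $G(\sigma,s)\cup H(\sigma,s)$ therefore tends to $1$. So $A$ computes a function $f$ such that for all $n\geq 1$
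\begin{equation}\label{eq:wait}
\lambda\big(G(\sigma,s)\cup H(\sigma,s)\big)>1-2^{-n}\qquad\text{for all }\sigma\in2^{5n}\text{ and }s\geq f(n).
\end{equation}
On the other hand, by \eqref{eq:levels} each $\mu_{e,s}$ exceeds $2^{-6n-1}$ on at most $2^{6n+1}$ strings of length $10n$. Hence for every $s$
\[
\sum_{\sigma\in2^{5n}}\lambda(H(\sigma,s))\leq(n+1)\,2^{6n+1}\,2^{-5n}\leq2^{3n}.
\]
A string of length $n$ has $2^{4n}$ extensions $\sigma$ of length $5n$, so one of them has $\lambda(H(\sigma,s))\leq2^{-n}$.

Apply Lemma \ref{lem:blocks} to $f$ to obtain $(n_i)$, and let $Z\restr_{n_0}$ consist of zeros. Given $Z\restr_{n_i}$, let $\sigma_i$ be its first extension of length $5n_i$ with $\lambda(H(\sigma_i,n_{i+1}))\leq2^{-n_i}$. Obtain $Z\restr_{n_{i+1}}$ by appending zeros to $\sigma_i$. This construction does not use the oracle, so $Z$ is computable.

Consider any $i$ with $f(n_i)\leq n_{i+1}$. By \eqref{eq:wait} we have $\lambda(G(\sigma_i,n_{i+1}))>1-2^{1-n_i}$. Since $Z$ and $\sigma_i0^\omega$ agree below $n_{i+1}$, every $R\in G(\sigma_i,n_{i+1})$ satisfies $Z\oplus R\in V_{n_i}$. Thus $\theta_Z(V_{n_i})>1-2^{1-n_i}$ for infinitely many $i$. As the sets $V_c$ decrease, $\theta_Z(\bigcap_cV_c)=1$.
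\end{proof}

\subsection{The rate of the learner}\label{sec:bound}
We can now prove Theorem \ref{thm:main}(i). Suppose that $A$ is not high and that $\LL\leq_TA$ achieves $p$. We show that $p=O(t^A)$.

Take $Z,\tau,W$ from Lemma \ref{lem:cover}. For each string $\rho$, the distribution of $Z\oplus(\tau\rho R)$ for uniformly distributed $R$ is a continuous measure, and an index of it can be computed from $\rho$. Let $g$ be a computable strictly increasing function such that these indices are at most $g(n)$ for $\rho\in2^n$. Under this measure $\LL$ succeeds with probability at most $\lambda_\rho(W)$. Since $p$ is nonincreasing,
\[
p(g(n))\leq\lambda_\rho(W)\qquad\text{for all }\rho\in2^n.
\]
Let $W[n]$ be an $A$-computable increasing approximation to $W$ by clopen sets, where $W[n]$ is generated by strings of length at most $n$. Multiply the last inequality by $2^{-n}$ and sum over the $\rho\in2^n$ for which $\cyl{\rho}$ is disjoint from $W[n]$. This gives
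\[
p(g(n))\,(1-\lambda(W))\leq p(g(n))\,(1-\lambda(W[n]))\leq\lambda(W\setminus W[n])=\sum_{m\geq n}\lambda\big(W[m+1]\setminus W[m]\big).
\]
The terms on the right form a summable $A$-computable sequence, and $\lambda(W)<1$. So $p(g(n))=O(t^A(n))$ by (T1). Finally, let $g(n)\leq N<g(n+1)$. By (T2), applied to $n\mapsto g(n+1)$, there are constants $C,C'$ independent of $N$ with
\[
p(N)\leq p(g(n))\leq C\,t^A(n)\leq C'\,t^A(g(n+1))\leq C'\,t^A(N).
\]
This completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Corollary \ref{coro:rates}}
High oracles achieve every rate, so (b) implies (a) by Theorem \ref{thm:main}(i). Conversely, suppose that $p=O(t^A)$ for some $A$ which is not high. By the relativized low basis theorem there is a $B\geq_TA$ of PA degree with $B'\leq_TA'$. Then $B$ is not high and $t^A=O(t^B)$. So (a) fails by Theorem \ref{thm:main}(ii).

If $p$ is computable and tends to zero, then $p(n)=\sum_{m\geq n}(p(m)-p(m+1))$. By (T1) we have $p=O(t^B)$ for every $B$, and we may take $B$ to be low and of PA degree.

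Finally suppose that $t^{\emptyset'}=O(t^A)$. The reals $t^A(n)$ are uniformly $A'$-computable and tend to zero. So $A'$ computes a function $h$ with $t^{\emptyset'}(h(k))<2^{-k}$ for all $k$. Fix a $\emptyset'$-computable enumeration of $\emptyset''$. There is a constant $c$ such that $K^{\emptyset'}(s)\leq x+c$ whenever $x$ is enumerated at stage $s$. In that case $t^{\emptyset'}(s)\geq2^{-x-c}$, so $s<h(x+c)$. Hence $\emptyset''\leq_Th\oplus\emptyset'\leq_TA'$, and $A$ is high.

\section{Proofs of the negative parts of Theorems \ref{thm:pos} and \ref{thm:random}}\label{sec:neg}
In this section we use the sets of Section \ref{sec:sets} with $\beta(\sigma)=2^{-K(\sigma)}$. With this choice, a learner does not BD-succeed on any member of $\bigcap_cO_c$. By Lemma \ref{lem:sets}(b), it does not EX-succeed on any member of $\bigcap_cV_c$. We also need the following observation:
\begin{equation}\label{eq:dense}
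\text{for valid $e$, every string has an extension $X$ with $d_e(X)=\infty$.}
\end{equation}
Indeed, we can extend the string computably so that $\mu_e(X\restr_{m+1})<\mu_e(X\restr_m)/2+2^{-m}$ at each step. Then $\mu_e(X\restr_m)\to0$, and \eqref{eq:ratio}, applied with the point mass on $X$, shows that $X$ is not $\mu_e$-random. It follows that each $E_c$ is nowhere dense, being a finite union of closed sets with empty interior.

\subsection{Oracles that are neither high nor DNC}
Clause (b) of Theorem \ref{thm:pos} implies (c), since a set of positive measure meets the support. To show that (c) implies (a), suppose that $A$ is not high and computes no DNC function. By Kjos-Hanssen, Merkle and Stephan \cite[Theorem 5.1]{KMS}, every $A$-computable function then agrees infinitely often with some total computable function. Given $\LL\leq_TA$, we find a computable continuous measure such that $\LL$ does not BD-succeed anywhere on its support.

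Suppose first that $\cyl{\sigma}\cap O_c=\emptyset$ for some $\sigma$ and $c$. By \eqref{eq:dense}, $\LL(\tau)$ is invalid for every extension $\tau$ of $\sigma$ of length at least $c$. So $\lambda_\sigma$ is the required measure.

Otherwise every $O_n$ is dense. Treating the strings of length $n$ one after another, we see that there is a single word $u_n$ with $\cyl{\sigma u_n}\subseteq O_n$ for all $\sigma\in2^n$. By compactness, $A$ can find such a word. Lemma \ref{lem:blocks} gives a computable sequence $(n_i)$ for which the $A$-computable set $I=\{i:n_i+|u_{n_i}|<n_{i+1}\}$ is infinite.

We now use a combinatorial device of Bartoszy\'nski \cite{Bart}. A \emph{$k$-list} consists of $k+1$ pairs $(i,u)$ with distinct first components, each satisfying $i\geq k$ and $n_i+|u|<n_{i+1}$. Let $F(k)$ code the $k$-list of the pairs $(i,u_{n_i})$, where $i$ ranges over the first $k+1$ members of $I$ that are at least $k$. Take a computable $F'$ which agrees with $F$ infinitely often. Being a $k$-list is decidable, so we may assume that $F'(k)$ always codes a $k$-list. By recursion, pick from $F'(k)$ the first pair $(i_k,v_k)$ with $i_k\notin\{i_0,\dots,i_{k-1}\}$.

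Let $\mu$ be the measure which writes $v_k$ from position $n_{i_k}$ onwards, for each $k$, and fills all other positions with independent fair bits. It is computable because $i_k\geq k$. It is continuous because each position $n_{i+1}-1$ receives a fair bit. Whenever $F'(k)=F(k)$, the support of $\mu$ is contained in $O_{n_{i_k}}\subseteq O_k$. Hence the support is contained in $\bigcap_cO_c$, which completes the proof of Theorem \ref{thm:pos}.

\subsection{Typical oracles and divergent rates}
Let $p$ be as in Theorem \ref{thm:random} with $\sum_np(n)=\infty$. Suppose for a contradiction that the oracles which compute a learner achieving $p$ do not form a null set. Then for some Turing functional $\Phi$ the Borel set
\[
\GG=\{B:\ \Phi^B\text{ is a learner that achieves }p\}
\]
has positive measure. By the Lebesgue density theorem we may assume that $\lambda(\GG)>1/2$, after letting $\Phi$ prefix a fixed string to its oracle. Let $V^B_c$ be the set $V_c$ for $\Phi^B$, where only convergent guesses are taken into account. By compactness, $\cyl{\tau}\subseteq V_c^B$ is a $\Sigma^0_1$ condition on $B$, uniformly in $\tau$ and $c$.

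\begin{lem}[One extension for most oracles]\label{lem:most}
For all $\sigma$, $c$ and rational $\epsilon>0$ there is an extension $\tau$ of $\sigma$ with $\lambda\{B\in\GG:\cyl{\tau}\not\subseteq V^B_c\}<2\epsilon$.
\end{lem}
\begin{proof}
Suppose not. By extending $\sigma$ we may assume that $\cyl{\sigma}\cap E_c=\emptyset$. Fix a clopen set $\DD$ whose symmetric difference with $\GG$ has measure less than $\epsilon$. Consider the lower semicomputable function
\[
q(\tau)=\lambda\{B\in\DD:\ \cyl{\tau}\subseteq V_c^B\}.
\]
We claim that
\begin{equation}\label{eq:gain}
\parbox{12cm}{if $\tau$ extends $\sigma$ and $\lambda_\tau$ has an index at most $n$, then some extension $\tau'$ of $\tau$ satisfies $q(\tau')>q(\tau)+\epsilon\,p(n)$.}
\end{equation}
By Lemma \ref{lem:sets}(a) we have $\lambda_\tau(V_c^B)\geq p(n)$ for every $B\in\GG$. By our supposition, the $B\in\GG\cap\DD$ with $\cyl{\tau}\not\subseteq V^B_c$ have measure greater than $\epsilon$. Hence
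\[
\int_{\DD}\lambda_\tau(V^B_c)\,d\lambda(B)>q(\tau)+\epsilon\,p(n).
\]
By Fubini's theorem, some $X\in\cyl{\tau}$ satisfies $\lambda\{B\in\DD:X\in V^B_c\}>q(\tau)+\epsilon\,p(n)$. The sets $V^B_c$ are open, so the left side equals $\lim_mq(X\restr_m)$. This proves \eqref{eq:gain}.

For each $k$ let $\tau_{k,0}=\sigma$. For $j\geq1$ let $\tau_{k,j}$ be the first extension of $\tau_{k,j-1}$ that is found to satisfy
\[
q(\tau_{k,j})>\epsilon\sum_{i=1}^{j}p(4^ki).
\]
The string $\tau_{k,j}$ is a partial computable function of the number $2^k(2j+1)$. By optimality of the numbering, there is a $C$ such that $\lambda_{\tau_{k,j}}$ has an index at most $C2^{k+1}(j+1)$ whenever $\tau_{k,j}$ is defined. Fix $k$ with $2^k\geq2C$, so that this index is at most $4^k(j+1)$. By \eqref{eq:gain} and induction, $\tau_{k,j}$ is defined for every $j$. But $\sum_ip(4^ki)=\infty$, because $p$ is nonincreasing and has a divergent sum. This contradicts $q\leq1$.
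\end{proof}

Given $n$, choose $\epsilon$ with $2^{n+1}\epsilon<\lambda(\GG)-1/2$. Starting with the empty word $u$, apply Lemma \ref{lem:most} with $c=n$ to $\sigma u$ for each $\sigma\in2^n$ in turn, extending $u$ each time. The resulting word satisfies
\[
\lambda\{B:\ \cyl{\sigma u}\subseteq V^B_n\text{ for all }\sigma\in2^n\}>1/2.
\]
This inequality is a c.e.\ property of $(n,u)$, so we can compute a word $u_n$ that satisfies it. Let $\mathcal{B}_n$ be the corresponding set of oracles. Put $n_0=0$ and $n_{i+1}=n_i+|u_{n_i}|+1$. Let $\mu$ be the distribution of $u_{n_0}x_0u_{n_1}x_1\cdots$, where the $x_i$ are independent fair bits. This measure is computable and continuous.

The oracles that lie in infinitely many $\mathcal{B}_{n_i}$ have measure at least $1/2$, so one of them, say $B$, belongs to $\GG$. The support of $\mu$ is contained in $\bigcap_cV^B_c$, so $\mu(S(\Phi^B))=0$. This contradicts $B\in\GG$ and completes the proof of Theorem \ref{thm:random}.

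\section{Concluding remarks and open questions}\label{sec:concl}
We have seen that the oracles needed for learning the computable continuous measures depend on the required probability of success. Positive probability needs an oracle which is high or DNC. Random oracles achieve the summable computable rates. A PA oracle $A$ achieves every rate in $O(t^A)$, and no oracle $A$ does better unless it is high.

These distinctions disappear if atoms are allowed. Suppose that $\LL$ succeeds with positive probability on every computable measure. Then it succeeds on every computable real $Z$, and by \eqref{eq:ratio} its final guess on $Z$ is a measure with an atom at $Z$. Consider the learner which runs $\LL$ on the even positions of its input, and guesses the product of the resulting measure with $\lambda$ on the odd positions. For every computable $Z$, this learner succeeds on $Z\oplus R$ for almost all $R$. By Lemma \ref{lem:cover}, $\LL$ is high.

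We leave two questions open. First, which oracles $A$ achieve the rate $t^A$? All high oracles and all PA oracles do, and by Theorem \ref{thm:pos} any other example must compute a DNC function. Second, what are the corresponding thresholds for restricted families, such as the Bernoulli measures? Our learners apply to these families, but the measures that witness our negative results lie outside them.

\end{document}
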